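\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Near-Optimal Clustering Approximations for Matrix-based R\'enyi's Entropy: A Freiman--Ruzsa Theorem for Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix-based R\'enyi's entropy is computed from kernel matrices and used in place of the entropy of random variables. Unlike the latter, it usually gives a variable a positive entropy $S_\alpha(A|A)$ conditioned on itself. We prove that at the Shannon order $\alpha=1$ this one number controls the whole difference between the two notions. Every normalized $n\times n$ kernel matrix $A$ admits a hard clustering of its samples that replaces $A$ in every joint entropy, with all other kernels at once, up to an additive error $O((1+S_1(A|A))\log\log n)$. No clustering achieves an error below $S_1(A|A)/3$. In terms of the largest self-conditional entropy $\delta$ over all sample weights, the error is $O((1+\delta)\log(2+\delta))$, whatever the number of samples, the dimension and the kernel. Consequently, one clustering per feature approximates all $2^L$ joint entropies of $L$ features, and every linear inequality for Shannon's entropy transfers to kernels up to a corresponding error. We also determine for which other orders a small $\delta$ forces one clustering to work for all weights. For $\alpha>1$ it does, with the optimal error $O(1+\delta)$, if the kernel is infinitely divisible, and this assumption cannot be dropped. For $\alpha<1$ it does not, even for the Gaussian kernel.
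\end{abstract}

\section{Introduction}
Entropy, conditional entropy and mutual information are defined through probability distributions, which are hard to estimate in high dimension. S\'anchez Giraldo, Rao and Principe \cite{giraldo} avoided this step by applying R\'enyi's formula \cite{renyi} to the eigenvalues of a normalized kernel matrix. Joint entropies are obtained from Hadamard products \cite{giraldo,yu}, and the resulting quantities serve as substitutes for the classical ones in feature selection and representation learning.

Dong, Gong, Yu and Li \cite{dong} lowered the cost of one such entropy from $O(n^3)$ to $O(n^2sm)$, using $s$ random vectors and a polynomial of degree $m$. Their applications raise two further issues. First, feature selection needs the joint entropies of many subsets of features, and each subset is a new matrix problem. Second, the objectives are derived from the laws of Shannon's entropy, which the substitutes need not obey. For example, the information bottleneck experiment in \cite{dong} rests on the identity $I(X;T)=H(T)$ for a function $T$ of $X$. Its matrix-based version fails already for $T=X$, by exactly
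\[
S_\alpha(A|A)=S_\alpha(A,A)-S_\alpha(A).
\]

Both issues disappear when each kernel is the $0/1$ matrix of a clustering. All joint entropies are then classical entropies of cluster labels, and they can be computed by counting. We therefore ask when a kernel can be replaced by a clustering. A small $S_\alpha(A|A)$ is necessary. We show that it is also sufficient, in the following senses.
\begin{itemize}
\item For $\alpha=1$ and every positive semi-definite kernel, the error of the best clustering lies between $S_1(A|A)/3$ and $O((1+S_1(A|A))\log\log n)$. A worst-case version of the bound is independent of $n$.
\item For $\alpha>1$ and infinitely divisible kernels, one greedy pass attains the optimal worst-case error up to constants depending on $\alpha$.
\item For $\alpha<1$, and for $\alpha>1$ without infinite divisibility, there are kernels with bounded self-conditional entropy for which every clustering has worst-case error $\Omega(\log n)$.
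\end{itemize}
To our knowledge, no dimension-free converse of this kind was known.

\section{Preliminaries}
Logarithms are natural, and the samples are indexed by $\mathcal X=\{1,\dots,n\}$. A \emph{kernel matrix} $K$ is a real positive semi-definite (PSD) matrix with unit diagonal, so $K_{xy}=\ip{\psi_x}{\psi_y}$ for unit vectors $\psi_x$. It is \emph{infinitely divisible} if its entries are nonnegative and $(K_{xy}^t)$ is PSD for every $t>0$. Gaussian kernel matrices have this property.

\begin{definition}[\cite{giraldo,yu}]
For a PSD matrix $B$ of trace one and $0<\alpha<\infty$,
\[
S_\alpha(B)=\frac{1}{1-\alpha}\log\tr(B^\alpha)\quad(\alpha\ne1),\qquad S_1(B)=-\tr(B\log B).
\]
The joint entropy of normalized kernel matrices $A_l=K_l/n$ is $S_\alpha(A_1,\dots,A_L)=S_\alpha(K_1\circ\dots\circ K_L/n)$, where $\circ$ is the Hadamard product. The conditional entropy is $S_\alpha(A_1|A_2)=S_\alpha(A_1,A_2)-S_\alpha(A_2)$.
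\end{definition}

A \emph{clustering} is a partition of $\mathcal X$. We identify it with the kernel matrix $P$ that has $P_{xy}=1$ when $x,y$ lie in the same cluster and $P_{xy}=0$ otherwise. For a probability vector $p$ of sample weights, let $\mathcal B(p)$ be the set of PSD matrices with diagonal $p$. For the uniform vector $u$, these are exactly the normalized kernel matrices.

\begin{definition}
The \emph{error} of replacing $K$ by $K'$, and the \emph{doubling} of $K$, are
\[
d_\alpha(K,K';p)=\max_{B\in\mathcal B(p)}\bigl|S_\alpha(K\circ B)-S_\alpha(K'\circ B)\bigr|,\qquad
\delta_\alpha(K;p)=d_\alpha(K,K\circ K;p).
\]
Their maxima over $p$ are denoted by $d_\alpha(K,K')$ and $\delta_\alpha(K)$.
\end{definition}

Clusterings have doubling zero. For $\alpha=1$ and $A=K/n$, strong subadditivity gives $\delta_1(K;u)=S_1(A|A)$; see \eqref{eq:dist}. For a Gaussian kernel, this is the entropy gained by dividing the bandwidth by $\sqrt2$.

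\section{Approximation Algorithms}
We first record that features can be clustered one at a time. Let $H_\alpha$ denote the classical R\'enyi entropy, and let $H=H_1$.

\begin{proposition}\label{prop:joint}
Let $A_l=K_l/n$ be normalized kernel matrices and $P_l$ clusterings, $1\le l\le L$. Draw one sample uniformly at random, and let $Y_l$ be its cluster in $P_l$. For every $T\subseteq\{1,\dots,L\}$,
\[
\bigl|S_\alpha(A_l:l\in T)-H_\alpha(Y_l:l\in T)\bigr|\le\sum_{l\in T}d_\alpha(K_l,P_l;u).
\]
\end{proposition}

\subsection{Shannon Order Approach}
It is not enough to group samples whose kernel values are large. The matrix $K=(1-\epsilon)\mathbf 1\mathbf 1^\top+\epsilon I$ has all entries close to one, yet $S_1(K/n)$ is about $\epsilon\log n$. Components of small amplitude can thus carry most of the entropy. They can also create similarities between samples that are otherwise unrelated.

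Algorithm \ref{alg:one} therefore modifies the features before comparing them. It finds an operator $\Pi$ of small trace that nearly fixes the tensors $\psi_x\otimes\psi_x$, and it runs a short power iteration with $\Pi$. Each round squares the overlap of a feature with any fixed low-dimensional subspace, after that subspace is enlarged by a controlled factor. An exponentially small overlap at the end therefore certifies a constant overlap at the start.

We write $\tr_2$ for the partial trace over the second tensor factor. The \emph{capacity} of a nonempty set $\Omega\subseteq\mathcal X$ is
\[
\chi(\Omega)=\max_{\mu}S_1\Bigl(\sum_{x\in\Omega}\mu(x)\psi_x\psi_x^\top\Bigr),
\]
where $\mu$ ranges over the probability vectors on $\Omega$.

\begin{algorithm}[ht]
\caption{Extraction of one cluster for $\alpha=1$}\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Unit features $\psi_x$, weights $\mu_0$, and $b=\delta_1(K)+4$.
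\STATE Choose a nonempty $\Omega\subseteq\operatorname{supp}\mu_0$ maximizing $\mu_0(\Omega)e^{-\chi(\Omega)}$.
\STATE Let $\sigma$ have the largest entropy among mixtures of $(\psi_x\psi_x^\top)^{\otimes2}$, $x\in\Omega$. Let $U$ project onto the eigenvectors of $\sigma$ with eigenvalue at least $e^{-S_1(\sigma)-1024b}$.
\STATE Set $D=e^{1200b}$. Let $F$ project onto the eigenvectors of $\tr_2U$ with eigenvalue at most $D$, and set $\Pi=(F\otimes F)U(F\otimes F)$.
\STATE Keep the $x\in\Omega$ with $\ip{\psi_x^{\otimes2}}{\Pi\psi_x^{\otimes2}}\ge15/16$.
\STATE For each kept $x$, start from $v=\psi_x$ and repeat $v\leftarrow M_vv/\norm{M_vv}$ for $\lceil\log_2\log D\rceil$ rounds, where $M_v$ is $\Pi(v\otimes v)$ viewed as a matrix. Call the result $z_x$.
\STATE \textbf{Return:} The heaviest of the sets $\{x\text{ kept}:\ip{z_x}{z_y}^2\ge1/(16D)\}$, over kept $y$.
\end{algorithmic}
\end{algorithm}

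Repeated extraction of clusters gives our main result.

\begin{theorem}\label{th:one}
There is an absolute constant $C$ such that the following holds for every $n\times n$ kernel matrix $K$, $n\ge3$. Write $\delta=\delta_1(K)$.
\begin{itemize}
\item[(a)] For every $p$ there is a clustering $P$ with
\[ d_1(K,P;p)\le C(1+\delta)\log(2+\delta). \]
\item[(b)] For every $p$ there is a clustering $P$ with
\[ d_1(K,P;p)\le C\bigl(1+\delta_1(K;p)\bigr)\log\log n. \]
\item[(c)] There is a single clustering $P$ with
\[ d_1(K,P)\le C(1+\delta)\log(2+\delta)+\log(1+\log_2n). \]
\end{itemize}
\end{theorem}

Part (b) and Proposition \ref{prop:joint} immediately give the following.

\begin{corollary}\label{cor}
For any normalized kernel matrices $A_1,\dots,A_L$ there are cluster labels $Y_1,\dots,Y_L$, with $Y_l$ constructed from $A_l$ alone, such that for all $T\subseteq\{1,\dots,L\}$,
\[
\bigl|S_1(A_l:l\in T)-H(Y_l:l\in T)\bigr|\le e_T:=C\log\log n\sum_{l\in T}\bigl(1+S_1(A_l|A_l)\bigr).
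\]
In particular, if $\sum_Tc_TH(Y_l:l\in T)\ge0$ for all discrete random variables, then $\sum_Tc_TS_1(A_l:l\in T)\ge-\sum_T|c_T|e_T$.
\end{corollary}

\begin{remark}
Two entropy evaluations per feature certify the error for all $2^L$ subsets, and the guarantee extends to kernels added later. The error is informative when it is small compared with the entropies, which can be as large as $\log n$. For a Gaussian kernel, the values of $S_1(A|A)$ at the bandwidths $2^{-j/2}$, $j\in\mathbb Z$, telescope and sum to at most $\log n$. So for any data in any dimension, $S_1(A|A)\le\eta\log n$ at all but $1/\eta$ of these bandwidths.
\end{remark}

\begin{remark}
Line 2 does not require a search over subsets. The proof uses it only to show that two explicit subsets of $\Omega$ have relative weight at most $e^{-8}$. One may start from the support and pass to either subset whenever it is heavier, which happens at most $n$ times. The construction then consists of polynomially many eigendecompositions and concave maximizations. We do not claim that it is faster than one run of the estimators in \cite{dong}. It is performed once per feature, and each joint entropy afterwards takes one count of label tuples.
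\end{remark}

\subsection{Higher Order Approach}
For $\alpha>1$ the entropy is governed by the large eigenvalues. Thresholding the entries then suffices, provided that the kernel is infinitely divisible.

\begin{algorithm}[ht]
\caption{Clustering for $\alpha>1$}\label{alg:high}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An infinitely divisible kernel matrix $K$ and $\delta\ge\delta_\alpha(K)$.
\STATE Set $\beta=\alpha/(\alpha-1)$, $\theta=2\min(1/\alpha,1/\beta)$ and $D=e^{\delta/\beta}$.
\STATE While some sample $y$ is unassigned, make $y$ the center of a new cluster, consisting of all unassigned $x$ with $K_{xy}\ge(4D)^{-1/\theta}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:high}
Let $\alpha>1$ and let $P$ be the output of Algorithm \ref{alg:high}. Then $d_\alpha(K,P)\le C_\alpha(1+\delta)$, where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{remark}
The constant in the proof diverges as $\alpha\to1$, so Theorem \ref{th:one} is not a limiting case of Theorem \ref{th:high}.
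\end{remark}

\subsection{Connection with Earlier Work}
Bach \cite{bach} compared kernel entropies with Shannon entropies of smoothed distributions and studied the limit of small bandwidth. Our results concern a fixed kernel and make no assumption on the distribution or the dimension.

Joint entropies at $\alpha=1$ are entropies of fully separable quantum states. Fanizza \cite{fanizza} recently showed that such states can violate a conditional form of the Zhang--Yeung inequality \cite{zy}, and Sun \cite{sun} gave a counterexample among general states. Corollary \ref{cor} bounds every violation of this type by the doubling. In the exact case, vanishing conditional informations are known to force a classical common variable \cite{lw,clw}. Theorem \ref{th:one} is a dimension-free stability result of this kind for kernels.

The statement is modeled on Freiman--Ruzsa theorems for entropy \cite{tao,ggmt}, in which a distribution that gains little entropy under self-convolution is close to a structured one. Here the Hadamard product replaces convolution, and clusterings replace subgroups. Our proof does not use those theorems. Algebraic analogues for products of codes, with very small doubling, appear in \cite{mz}.

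Three ingredients have precedents. Line 6 of Algorithm \ref{alg:one} is a form of the subspace power method of Kileel and Pereira \cite{kp}. Trading a gain in overlap against a growth in rank is the strategy of the area law proof in \cite{alv}. The whitening in Lemma \ref{lem:pair} is that of the pretty good measurement \cite{bk}.

\section{Lower Bounds}
The doubling cannot be replaced by a substantially smaller quantity, for any kernel.

\begin{theorem}\label{th:lower}
For every $\alpha>0$, kernel matrix $K$, weights $p$ and clustering $P$, we have $d_\alpha(K,P;p)\ge\delta_\alpha(K;p)/3$.
\end{theorem}

\begin{remark}
Suppose that the doubling is at least one. Then Theorem \ref{th:one}(b) is optimal on every instance up to a factor $O(\log\log n)$. Theorem \ref{th:one}(a) is optimal for the worst weights up to a factor $O(\log(2+\delta))$, and Theorem \ref{th:high} is optimal up to a constant.
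\end{remark}

Outside the cases covered above, bounded doubling is compatible with an error of the largest possible order.

\begin{theorem}\label{th:fail}
Let $\alpha\ne1$ and $n=m^2$. There is an $n\times n$ kernel matrix $K$ with
\[
\delta_\alpha(K)\le\frac{\alpha\log2}{|\alpha-1|}
\qquad\text{and}\qquad
d_\alpha(K,P)\ge\frac14\log n-O_\alpha(1)
\]
for every clustering $P$. For $\alpha<1$, it can be taken to be a Gaussian kernel matrix.
\end{theorem}

\begin{remark}
For the infinitely divisible kernels of \cite{giraldo}, bounded doubling therefore implies $\min_Pd_\alpha(K,P)=o(\log n)$ if and only if $\alpha\ge1$. For general kernel matrices it does so if and only if $\alpha=1$.
\end{remark}

\section{Conclusion}
At the Shannon order, a kernel matrix behaves like a discrete random variable to the extent that its entropy conditioned on itself is small. This gives a checkable condition under which the laws of Shannon's entropy may be applied to matrix-based quantities, and under which all joint entropies reduce to counting. We do not know whether the factor $\log(2+\delta)$ in Theorem \ref{th:one}(a) is necessary. Removing it would give the exact analogue for kernels of the polynomial Freiman--Ruzsa theorem.

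\appendix[Proof of Main Results]

\subsection{Properties of the Entropy}
Write $S=S_1$, $S_p(K)=S(K\circ\sqrt p\sqrt p^\top)$ and $S_p(K|K')=S_p(K\circ K')-S_p(K')$. Then $S_p(K)=S(\rho_p)$ for $\rho_p=\sum_xp(x)\psi_x\psi_x^\top$, and Hadamard products correspond to tensor products of features. A \emph{state} is a PSD matrix of trace one. We use the following standard facts \cite{nc}.
\begin{itemize}
\item[(P1)] For a kernel matrix $K$, the map $B\mapsto K\circ B$ is completely positive, unital and trace preserving. It contracts every Schatten norm and does not decrease any $S_\alpha$. In particular, a mixture of product unit vectors has at least the entropy of either marginal.
\item[(P2)] For states $\rho_j$ and a probability vector $q$, we have $0\le S(\sum q_j\rho_j)-\sum q_jS(\rho_j)\le H(q)$. For states $\rho,\sigma$, we have $S(\rho)\le-\tr(\rho\log\sigma)$.
\item[(P3)] If orthogonal projectors $F_j$ sum to $I$ and $q_j=\tr(F_j\rho)$, then $0\le S(\rho)-\sum q_jS(F_j\rho F_j/q_j)\le H(q)$.
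\item[(P4)] The conditional von Neumann entropy is concave in the state, and it does not increase when a further system is conditioned on (strong subadditivity \cite{lr}).
\end{itemize}
Every $B\in\mathcal B(p)$ is the Hadamard product of $\sqrt p\sqrt p^\top$ and a kernel matrix. So (P4) gives $S(K\circ K'\circ B)-S(K'\circ B)\le S_p(K|K')$. Together with (P1), this shows
\begin{equation}\label{eq:dist}
\delta_1(K;p)=S_p(K|K),\qquad d_1(K,P;p)\le\max\{S_p(K|P),S_p(P|K)\}.
\end{equation}
Suppose that $P$ refines a partition whose classes have masses $q_j$ and conditional weights $p^j$. Block diagonality and (P2) give
\begin{equation}\label{eq:glue}
S_p(K|P)=\sum_jq_jS_{p^j}(K|P),\qquad S_p(P|K)\le H(q)+\sum_jq_jS_{p^j}(P|K).
\end{equation}
In particular, $S_p(K|P)$ is at most the largest capacity of a cluster of $P$.

Finally, if $\mu$ attains $\chi(\Omega)$, then each $\psi_x$ with $x\in\Omega$ lies in the range of $\rho_\mu$, and
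\begin{equation}\label{eq:kkt}
-\ip{\psi_x}{(\log\rho_\mu)\psi_x}\le\chi(\Omega).
\end{equation}
This follows by differentiating the entropy in the direction $\psi_x\psi_x^\top-\rho_\mu$; see also \cite{sw}.

\subsection{Proof of Proposition \ref{prop:joint}}
Replace the factors $K_l$ by $P_l$ one at a time. At each step the product of the other factors, divided by $n$, lies in $\mathcal B(u)$. The nonzero eigenvalues of the final matrix are the probabilities of the values of $(Y_l)_{l\in T}$. \qed

\subsection{Proof of Theorem \ref{th:one}}
Let $\delta=\delta_1(K)$ and $b=\delta+4$. All implied constants in this subsection are absolute. The first lemma shows that, under small doubling, a constant overlap with a subspace already bounds the capacity.

\begin{lemma}\label{lem:flat}
Let $\Omega$ be nonempty and let $\mu$ attain $\chi=\chi(\Omega)$.
\begin{itemize}
\item[(i)] If a projector $E$ satisfies $\norm{E\psi_x}^2\ge\eta>0$ for all $x\in\Omega$, then $\chi\le\log\rk E+b/\eta$.
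\item[(ii)] If $\Lambda\succeq0$ has at most $Ne^{-j}$ eigenvalues in $[j,\infty)$ for every integer $j\ge1$, then $\tr(\rho_\mu\Lambda)\le2b+2(\log N-\chi)_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Let orthogonal projectors $F_0,F_1,\dots$ sum to $I$, and let $J$ take the value $j$ with probability $q_j=\tr(F_j\rho_\mu)$. We claim that
\begin{equation}\label{eq:levels}
\E\,(\chi-\log\rk F_J)_+\le\delta+2H(J).
\end{equation}
For $q_j>0$, put
\[
\omega_j=\frac1{q_j}\sum_x\mu(x)\,\psi_x\psi_x^\top\otimes F_j\psi_x\psi_x^\top F_j,
\]
and call its marginals $\omega_j'$ and $\omega_j''$. Apply the left inequality of (P3) to $\sum_x\mu(x)(\psi_x\psi_x^\top)^{\otimes2}$ and the right inequality to $\rho_\mu$. This gives
\[
\delta\ge S_\mu(K|K)\ge\sum_jq_j\bigl(S(\omega_j)-S(\omega_j'')\bigr)-H(J).
\]
By (P1), $S(\omega_j)-S(\omega_j'')\ge(S(\omega_j')-\log\rk F_j)_+$. Each $\omega_j'$ is a mixture of features from $\Omega$, so $\chi-S(\omega_j')\ge0$. Since $\sum q_j\omega_j'=\rho_\mu$, the mean of these differences is at most $H(J)$ by (P2). This proves \eqref{eq:levels}.

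For (i), take $F_1=E$ and $F_0=I-E$. Then $q_1\ge\eta$ and $H(J)\le\log2$.

For (ii), let $F_j$ be the spectral projector of $\Lambda$ for $[j,j+1)$. Then \eqref{eq:levels} gives $\E J\le(\log N-\chi)_++\delta+2H(J)$. Comparison with a geometric law gives $H(J)\le\E J/4-\log(1-e^{-1/4})\le\E J/4+1.6$. Hence $\E J\le2(\log N-\chi)_++2\delta+6.4$, and $\tr(\rho_\mu\Lambda)\le\E J+1$.
\end{proof}

The next three lemmas involve no entropy. In them, $\Pi$ is an operator whose range consists of symmetric tensors, and
\begin{equation}\label{eq:pi}
0\preceq\Pi\preceq I,\qquad \tr_2\Pi\preceq DI,\qquad \tr\Pi\le N,\qquad D\ge e^4 .
\end{equation}
For a unit vector $v$, put $f(v)=1-\ip{v\otimes v}{\Pi(v\otimes v)}$ and $v^+=M_vv/\norm{M_vv}$, where $M_v$ is the symmetric matrix $\Pi(v\otimes v)$. Random vectors take finitely many values.

\begin{lemma}\label{lem:square}
Let $E$ be a projector and $\tau>0$. There is a projector $E'$ with $\rk E'\le D\tau^{-2}\rk E$ such that every unit vector $v$ with $f(v)\le1/16$ satisfies
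\[
f(v^+)\le f(v),\qquad \norm{Ev^+}\le2\norm{E'v}^2+4\tau .
\]
\end{lemma}

\begin{proof}
Write $f=f(v)$ and $\Gamma=I-\Pi$. Since $v^\top M_vv=1-f$, we have $M_vv=(1-f)(v+g)$ with $g\perp v$. The symmetric matrix $W=\Gamma(v\otimes v)$ satisfies $Wv=fv-(1-f)g$. Therefore
\[
\norm{\Gamma^{1/2}(v\otimes v+v\otimes g+g\otimes v)}^2\le f+4g^\top Wv+2\norm g^2=f-(2-4f)\norm g^2 .
\]
The left side is nonnegative, so $\norm g^2\le f$. Adding $g\otimes g$ and using $\norm{v+g}\ge1$, we obtain
\[
f(v^+)\le\Bigl(\sqrt{f-(2-4f)\norm g^2}+\norm g^2\Bigr)^2\le f-(2-5f-2\sqrt f)\norm g^2\le f .
\]

For the second claim, let $Z=\Pi(E\otimes I)\Pi$. Then $0\preceq Z\preceq I$, and $\Pi^2\preceq\Pi$ gives $\tr Z\le\tr(E\tr_2\Pi)\le D\rk E$. Let $E'$ project onto the eigenvectors of $\tr_2Z$ with eigenvalue above $\tau^2$. Its rank is as stated. With $w=v-E'v$,
\[
v\otimes v=E'v\otimes E'v+w\otimes v+E'v\otimes w .
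\]
For $\norm a\le1$ we have $\norm{Z^{1/2}(w\otimes a)}^2\le\ip{w}{(\tr_2Z)w}\le\tau^2$. The same holds for $a\otimes w$, because $Z$ vanishes on antisymmetric tensors. Hence
\[
\norm{EM_vv}\le\norm{EM_v}_F=\norm{Z^{1/2}(v\otimes v)}\le\norm{E'v}^2+2\tau .
\]
It remains to divide by $\norm{M_vv}\ge1-f\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:pair}
If $z,z'$ are independent copies of a random unit vector with $f(z)\le1/2$, then
\[
\Pr\Bigl[\ip z{z'}^2\ge\frac1{16D}\Bigr]\ge\frac1{16DN}.
\]
\end{lemma}

\begin{proof}
Put $\rho=\E zz^\top$, $\omega=\E(zz^\top)^{\otimes2}$, $\Sigma=\rho+I/N$ and $V=\Sigma^{1/4}\otimes I$. By Cauchy--Schwarz,
\[
\tfrac12\le\tr(\Pi\omega)\le\norm{V\Pi V}_F\,\norm{V^{-1}\omega V^{-1}}_F .
\]
The square of the first factor is at most $\tr(V^2\Pi V^2)=\tr(\Sigma\tr_2\Pi)\le D+1\le2D$. The square of the second is $\E[\xi\ip z{z'}^2]$, where $\xi=\ip{z}{\Sigma^{-1/2}z'}^2$. So $\E[\xi\ip z{z'}^2]\ge1/(8D)$.

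Now $\E\xi=\tr(\rho^2\Sigma^{-1})\le1$, so the pairs with $\ip z{z'}^2<1/(16D)$ contribute at most $1/(16D)$. On the remaining pairs the integrand is at most $\norm{\Sigma^{-1}}\le N$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $R=\lceil\log_2\log D\rceil$. For every unit vector $a$ there is a projector $E_0$ with
\[
\log\rk E_0\le R\log(1024D)+8\log D
\]
and the following property. If $v_0$ is a unit vector with $f(v_0)\le1/16$, $v_i=v_{i-1}^+$, and $\ip a{v_R}^2\ge1/(16D)$, then $\norm{E_0v_0}^2\ge1/120$.
\end{lemma}

\begin{proof}
Put $\gamma_i=\frac14\exp(-2^i)$, so that $\gamma_{i-1}^2=\gamma_i/4$. Let $E_R=aa^\top$. For $i=R,\dots,1$, obtain $E_{i-1}$ from $E_i$ by Lemma \ref{lem:square} with $\tau=\gamma_i/8$. This step multiplies the rank by at most $1024D\exp(2^{i+1})$. The rank bound follows from $2^R\le2\log D$.

All the $v_i$ satisfy $f(v_i)\le1/16$. Since $2^R\ge\log D$, we have $\norm{E_Rv_R}\ge\gamma_R$. If $\norm{E_iv_i}\ge\gamma_i$, then Lemma \ref{lem:square} gives $\norm{E_{i-1}v_{i-1}}^2\ge\gamma_i/4=\gamma_{i-1}^2$. By induction, $\norm{E_0v_0}^2\ge e^{-2}/16\ge1/120$.
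\end{proof}

\begin{lemma}\label{lem:cell}
Let $\mu_0$ be a probability vector supported on $\Omega_0$. Algorithm \ref{alg:one} returns a set of capacity $O(b\log b)$ and of weight at least $\exp(-\chi(\Omega_0)-2226b)$.
\end{lemma}

\begin{proof}
Let $\mu$ be $\mu_0$ conditioned on the set $\Omega$ of line 2, and let $\chi=\chi(\Omega)$. Maximality gives
\begin{equation}\label{eq:extremal}
\mu_0(\Omega)e^{-\chi}\ge e^{-\chi(\Omega_0)},\qquad
\mu(\Omega')\le e^{\chi(\Omega')-\chi}\quad(\emptyset\ne\Omega'\subseteq\Omega).
\end{equation}

\emph{Step 1: $U$ captures most of the tensors $\psi_x^{\otimes2}$.}
Let $\chi_2$ denote capacity for the kernel $K\circ K$. On every set, $\chi_2$ exceeds the capacity for $K$ by an amount in $[0,\delta]$. Write $s=\chi_2(\Omega)=S(\sigma)$. Then
\[
\rk U\le e^{s+1024b}\le N:=e^{\chi+1025b}.
\]
Let $\Lambda=(sI+\log\sigma)_+$, taken to be zero on the kernel of $\sigma$. It has at most $e^{s-j}$ eigenvalues in $[j,\infty)$ for $j\ge1$. Define
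\[
\Omega_1=\{x\in\Omega:\ip{\psi_x^{\otimes2}}{\Lambda\psi_x^{\otimes2}}>8b\}.
\]
By (P4), $\delta_1(K\circ K)\le2\delta$, so Lemma \ref{lem:flat} applies to $K\circ K$ with $2b$ in place of $b$. If $\Omega_1$ is nonempty, part (ii) gives $8b<4b+2(s-\chi_2(\Omega_1))$. Thus $\chi(\Omega_1)\le\chi+\delta-2b\le\chi-8$, and $\mu(\Omega_1)\le e^{-8}$ by \eqref{eq:extremal}.

Let $x\in\Omega\setminus\Omega_1$. In the unit vector $\psi_x^{\otimes2}$, the operator $-\log\sigma-sI$ has mean at most zero by \eqref{eq:kkt}. Its negative part has mean at most $8b$, and hence so does its positive part. Markov's inequality gives
\[
\norm{(I-U)\psi_x^{\otimes2}}^2\le\epsilon:=1/128 .
\]

\emph{Step 2: $F$ captures most of the features.}
We have $\rk(I-F)\le N/D$. Let $\Omega_2=\{x\in\Omega:\norm{(I-F)\psi_x}^2>\epsilon\}$. If it is nonempty, Lemma \ref{lem:flat}(i) gives $\chi(\Omega_2)\le\log(N/D)+128b\le\chi-8$. So $\mu(\Omega_2)\le e^{-8}$.

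\emph{Step 3: the cluster.}
The operator $\Pi$ satisfies \eqref{eq:pi}, because $\tr_2\Pi\preceq F(\tr_2U)F$. Its range consists of symmetric tensors, as does that of $\sigma$. For $x\in\Omega\setminus(\Omega_1\cup\Omega_2)$ we have $\norm{\psi_x^{\otimes2}-(F\psi_x)^{\otimes2}}^2=1-\norm{F\psi_x}^4\le2\epsilon$. Therefore
\[
f(\psi_x)=1-\norm{F\psi_x}^4+\norm{(I-U)(F\psi_x)^{\otimes2}}^2\le2\epsilon+(\sqrt\epsilon+\sqrt{2\epsilon})^2\le1/16 .
\]
So the points kept in line 5 have $\mu$-weight at least $1/2$. By Lemma \ref{lem:square} they satisfy $f(z_x)\le1/16$. Lemma \ref{lem:pair} then shows that the returned set has $\mu$-weight at least $1/(32DN)\ge e^{-\chi-2226b}$. The first part of \eqref{eq:extremal} converts this into the stated $\mu_0$-weight.

Finally, apply Lemma \ref{lem:core} with $a=z_y$, where $y$ defines the returned set. All its features satisfy $\norm{E_0\psi_x}^2\ge1/120$ for one projector with $\log\rk E_0=O(b\log b)$. Lemma \ref{lem:flat}(i) bounds the capacity by $\log\rk E_0+120b$.
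\end{proof}

The next lemma passes from capacities to the entropy under prescribed weights, with no loss depending on $n$.

\begin{lemma}\label{lem:kraft}
Let $p$ have full support. Put $\ell(x)=-\ip{\psi_x}{(\log\rho_p)\psi_x}$ and $\mathcal X_j=\{x:\lceil\ell(x)\rceil=j\}$. Then $\sum_je^{\chi(\mathcal X_j)-j}\le6e^{4b}$, where the sum runs over the nonempty classes.
\end{lemma}

\begin{proof}
We work on the span of the features, where $\rho_p$ has positive eigenvalues $\lambda_i$. Put $G_j=jI+\log\rho_p$ and $N_j=\tr\exp(G_j-|G_j|/2)$. Then
\[
\sum_je^{-j}N_j=\sum_i\lambda_i\sum_je^{-|j+\log\lambda_i|/2}\le\frac2{1-e^{-1/2}}\le6 .
\]
It suffices to show that $\chi(\mathcal X_j)\le\log N_j+4b$, and we may assume that $\chi(\mathcal X_j)\ge\log N_j$.

Let $\mu$ attain $\chi(\mathcal X_j)$. Since $\ell\le j$ on $\mathcal X_j$, we have $\tr(\rho_\mu G_j)\ge0$. Apply (P2) with the state $\exp(G_j-|G_j|/2)/N_j$, and use $t-|t|/2=\frac32t-t_+$. This gives
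\[
\chi(\mathcal X_j)\le\log N_j+\tr\bigl(\rho_\mu(G_j)_+\bigr).
\]
Each eigenvalue of $\Lambda=(G_j)_+/2$ in $[k,\infty)$, $k\ge1$, contributes at least $e^k$ to $N_j$. So Lemma \ref{lem:flat}(ii) applies with $N=N_j$ and gives $\tr(\rho_\mu\Lambda)\le2b$.
\end{proof}

\begin{proof}[Proof of part (a)]
Samples of weight zero become singletons, so we may assume that $p$ has full support. Partition each class $\mathcal X_j$ of Lemma \ref{lem:kraft} by applying Lemma \ref{lem:cell} repeatedly to $p$ conditioned on the points that remain in that class. Let $P$ be the resulting clustering. Every cluster has capacity $O(b\log b)$, so $S_p(K|P)=O(b\log b)$.

In $\mathcal X_j$, each round removes at least a fraction $\exp(-\chi(\mathcal X_j)-2226b)$ of the remaining weight. The round in which a random point is removed therefore has mean at most the reciprocal of this fraction. A positive integer variable of mean $m$ has entropy at most $1+\log m$. With $q_j=p(\mathcal X_j)$, it follows that
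\begin{align*}
S_p(P)&\le H(q)+\sum_jq_j\chi(\mathcal X_j)+O(b)\\
&=\sum_jq_jj+\sum_jq_j\log\frac{e^{\chi(\mathcal X_j)-j}}{q_j}+O(b)\le S_p(K)+O(b).
\end{align*}
The last step uses $\sum_xp(x)\ell(x)=S_p(K)$, Jensen's inequality and Lemma \ref{lem:kraft}. Hence
\[
S_p(P|K)=S_p(K|P)+S_p(P)-S_p(K)=O(b\log b),
\]
and \eqref{eq:dist} completes the proof.
\end{proof}

Parts (b) and (c) use the following decomposition.

\begin{lemma}\label{lem:peel}
Let $\varphi\ge0$ be a continuous concave function of a probability vector on $\mathcal X$, and let $p$ have full support. There is a function $t:\mathcal X\to[0,\max\varphi]$ with $\sum_xp(x)t(x)\le\varphi(p)$ such that, for every $c$, each $\mu$ supported on $\{x:t(x)\le c\}$ has $\varphi(\mu)\le c$.
\end{lemma}

\begin{proof}
Start from $r_0=p$. While $r_{i-1}\ne0$, let $\mu_i$ maximize $\varphi$ among probability vectors on $\operatorname{supp}r_{i-1}$. Put $r_i=r_{i-1}-\theta_i\mu_i$, with the largest $\theta_i$ that keeps $r_i\ge0$. The support shrinks at every step. So the process ends, $p=\sum\theta_i\mu_i$, and $\varphi(\mu_i)$ is nonincreasing in $i$.

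Set $t(x)=\varphi(\mu_i)$ for the last $i$ with $r_{i-1}(x)>0$. Then $t\le\varphi(\mu_i)$ on the support of each $\mu_i$, so $\sum_xp(x)t(x)\le\sum\theta_i\varphi(\mu_i)\le\varphi(p)$. If $i$ is the first index with $\varphi(\mu_i)\le c$, then $\{t\le c\}\subseteq\operatorname{supp}r_{i-1}$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of part (b)]
Again assume full support. Apply Lemma \ref{lem:peel} to $\varphi(\mu)=S_\mu(K|K)$, which is concave by (P4) and takes values in $[0,\log n]$. Split the samples according to $j=\lceil t(x)\rceil$, and let $q_j$ be the masses of the classes. Then $j\le1+\log n$ and $\sum q_jj\le1+\delta_1(K;p)$.

The restriction of $K$ to class $j$ has worst-case doubling at most $j$. The proof of (a) clusters this class, under its conditional weights, with both conditional entropies $O((1+j)\log(2+j))=O((1+j)\log\log n)$. Combine these clusterings by \eqref{eq:glue}, where $H(q)\le\log(2+\log n)$, and apply \eqref{eq:dist}.
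\end{proof}

\begin{proof}[Proof of part (c)]
The proof of (a) gives $\Delta=O(b\log b)$ with the following property. Every subset of the samples has a clustering $P'$ whose clusters have capacity at most $\Delta$ and which satisfies $S_u(P'|K)\le\Delta$ under uniform weights on that subset. Apply Lemma \ref{lem:peel} to $\varphi(\mu)=S_\mu(P'|K)$. By Markov's inequality, at least half of the subset forms a layer on which $S_\mu(P'|K)\le2\Delta$ for every $\mu$.

Start with $\mathcal X$, keep the restriction of $P'$ to this layer, and repeat on the other points. This produces a clustering $P$ with at most $1+\log_2n$ layers. For every $p$ we have $S_p(K|P)\le\Delta$, and \eqref{eq:glue} gives $S_p(P|K)\le2\Delta+\log(1+\log_2n)$. Now apply \eqref{eq:dist}.
\end{proof}

\subsection{Proof of Theorem \ref{th:high}}
In terms of Schatten norms, $S_\alpha(B)=-\beta\log\norm B_\alpha$. So the doubling bound gives
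\begin{equation}\label{eq:normdouble}
\norm{K\circ B}_\alpha\le D\norm{K\circ K\circ B}_\alpha\qquad(B\succeq0).
\end{equation}
The function $\sqrt{-\log K_{xy}}\in[0,\infty]$ obeys the triangle inequality \cite{schoenberg}. Indeed, it is the limit as $t\to0$ of the Euclidean distances $\sqrt{(1-K_{xy}^t)/t}$. We call it the distance, and we put $r^2=\theta^{-1}\log(4D)$. Each sample is within $r$ of its center, and distinct centers are more than $r$ apart.

\begin{lemma}\label{lem:sep}
Let $P'$ refine a clustering $Q$. Suppose that two points in the same cluster of $Q$ but in different clusters of $P'$ are always at least $r$ apart. Then $\norm{K\circ Q\circ B}_\alpha\le2D\norm{P'\circ B}_\alpha$ for all $B\succeq0$.
\end{lemma}

\begin{proof}
Consider entrywise multiplication by $K\circ Q-K\circ P'$. Its norm is at most $2$ on the Schatten classes of orders $1$ and $\infty$, by (P1), and at most $e^{-r^2}$ on the class of order $2$. By Riesz--Thorin interpolation \cite{simon}, its norm at order $\alpha$ is at most $2e^{-\theta r^2}=1/(2D)$. Apply this map to $B'=K\circ Q\circ B$. With \eqref{eq:normdouble} and (P1), we get
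\[
\norm{B'}_\alpha\le D\norm{K\circ Q\circ B'}_\alpha\le D\norm{K\circ P'\circ B'}_\alpha+\tfrac12\norm{B'}_\alpha\le D\norm{P'\circ B}_\alpha+\tfrac12\norm{B'}_\alpha.\qedhere
\]
\end{proof}

Suppose that $m$ centers lie within $3r$ of a given center. Restrict $K$ to them, and apply Lemma \ref{lem:sep} with $Q=\mathbf1\mathbf1^\top$, $P'=I$ and $B=Q/m$. All entries of the restriction are at least $e^{-36r^2}$, so $e^{-36r^2}\le\norm{K\circ B}_\alpha\le2Dm^{-1/\beta}$. Thus
\[
\log m\le c:=\beta\bigl(36r^2+\log(2D)\bigr).
\]
We can therefore color the centers greedily with at most $e^c$ colors so that centers within $3r$ of each other get different colors. Let $Q$ merge the clusters of $P$ of equal color. Lemma \ref{lem:sep} applies to $P$ and $Q$.

If $Q$ has $k$ clusters, then $Q\circ B'$ is an average of $k$ unitary conjugates of $B'$. Since $\tr(\sum B_i)^\alpha\ge\sum\tr B_i^\alpha$ for PSD matrices $B_i$ \cite{mccarthy}, multiplication by $Q$ raises $S_\alpha$ by at most $\log k\le c$. Hence, for every state $B$,
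\[
S_\alpha(K\circ B)\ge S_\alpha(K\circ Q\circ B)-c\ge S_\alpha(P\circ B)-\beta\log(2D)-c .
\]

For the other direction, let $B_y$ be the block of $B$ on the cluster with center $y$. On this cluster $K\succeq ww^\top$, where $w_x=K_{xy}\ge e^{-r^2}$. So $K\circ B_y\succeq\operatorname{diag}(w)B_y\operatorname{diag}(w)$, whose ordered eigenvalues are at least $e^{-2r^2}$ times those of $B_y$. Therefore
\[
S_\alpha(K\circ B)\le S_\alpha(K\circ P\circ B)\le S_\alpha(P\circ B)+2\beta r^2 .
\]
Both errors are $O_\alpha(1+\delta)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
Let $B\in\mathcal B(p)$, and note that $K\circ B$ and $P\circ B$ also lie in $\mathcal B(p)$. In the sequence
\[
K\circ K\circ B,\qquad P\circ K\circ B,\qquad P\circ P\circ B=P\circ B,\qquad K\circ B,
\]
the entropies of consecutive terms differ by at most $d_\alpha(K,P;p)$. \qed

\subsection{Proof of Theorem \ref{th:fail}}
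For a nonempty $T\subseteq\mathcal X$, put $B_T=\mathbf1_T\mathbf1_T^\top/|T|$. We may assume that $m\ge2$.

\emph{The case $\alpha<1$.}
Let $K=(1-\epsilon)\mathbf1\mathbf1^\top+\epsilon I$ with $\epsilon^\alpha=m^{-(1-\alpha)/2}$. This is the Gaussian kernel matrix of a regular simplex. Since $K\circ K\preceq2K$, we have $K\circ K\circ B\preceq2K\circ B$ for every state $B$, which gives the bound on $\delta_\alpha(K)$.

If $|T|=m$, the nonzero eigenvalues of $K\circ B_T$ are $1-\epsilon+\epsilon/m$ and $m-1$ copies of $\epsilon/m$. So
\[
m^{(1-\alpha)/2}\le\tr(K\circ B_T)^\alpha\le1+m^{(1-\alpha)/2},
\]
and $S_\alpha(K\circ B_T)=\frac12\log m+O_\alpha(1)$. Every clustering $P$ of $m^2$ points has a cluster with at least $m$ points or has at least $m$ clusters. We can thus choose $T$ of size $m$ so that $S_\alpha(P\circ B_T)$ is $0$ or $\log m$. Either way the error is at least $\frac12\log m-O_\alpha(1)$.

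\emph{The case $\alpha>1$.}
Arrange the samples in an $m\times m$ grid, and call its rows and columns lines. Let $P_1$ and $P_2$ be the clusterings into rows and into columns, and put $K=(P_1+P_2)/2$. Then $K\circ K=(P_1+P_2+2I)/4\succeq K/2$, so $\delta_\alpha(K)\le\beta\log2$ with $\beta=\alpha/(\alpha-1)$. Let $d=d_\alpha(K,P)$.

If $T$ lies on a line, then $K\circ B_T$ has an eigenvalue at least $1/2$, and $S_\alpha(K\circ B_T)\le\beta\log2$. Taking one point from each cluster that meets the line shows that every line meets at most $2^\beta e^d$ clusters.

If $T$ lies in one cluster and no two of its points share a line, then $S_\alpha(P\circ B_T)=0$ and $S_\alpha(K\circ B_T)=\log|T|$. So $|T|\le e^d$. By K\H{o}nig's theorem, each cluster is covered by at most $e^d$ lines. Fix such a cover for each cluster.

A column then contains at most $2^\beta e^{2d}$ points whose row belongs to the cover of their own cluster. The same holds with rows and columns exchanged, and every point is counted at least once. Thus $m^2\le2m\cdot2^\beta e^{2d}$, that is, $d\ge\frac12\log m-O_\alpha(1)$. \qed

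\end{document}
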